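\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Sharp Cost Condition for Pure Nash Equilibrium\\ in a Class of Ride Sharing Games with Many Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iwase and Shiga gave a condition for a ride sharing game with one vehicle to have the finite improvement property, and hence a pure Nash equilibrium (pNE). We show that their condition, as stated, does not guarantee a pNE, and we give one that works for any number of vehicles and any rule for routing them. We assume that the players fit in one vehicle and are seated first-fit, that they choose among all paths of a common time-expanded network, and that no trip makes two stays at depots. The gain ratio of a road is the saving from having a vehicle divided by the further saving from sharing it with everyone. A pNE exists if the gain ratios differ by at most one, and this threshold is exact for every number $N\ge2$ of players. If the ratios are equal and the allocation is linear, a pNE is reachable from every profile by selfish updates with fixed tie-breaking.
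\end{abstract}

\section{Introduction}

A shared vehicle is of no use until somebody fetches it. The person who does so bears the cost of the detour, while everyone who joins later enjoys the ride. Users of a sharing system therefore choose roles as well as routes.

These choices may never settle. A driver changes his route to collect passengers earlier. The new route offers the passengers a more convenient place to board, and once they move there the driver regrets the change. A user who leaves a group may even take its vehicle away. A prediction based on pure equilibria first needs a guarantee that one exists.

This study determines which families of cost functions give that guarantee in a class of network games. The answer is a comparison of two savings on each road: riding instead of walking, and riding in company instead of alone.

\subsection{Related work}

Ride sharing games were introduced by Iwase and Shiga \cite{is,is2}. Theorem 3 of \cite{is} asserts the finite improvement property (FIP) under five hypotheses, recalled below as H1--H5. They allow only one vehicle, and H5 is a condition on the players' costs in all strategy profiles. The authors suggest that the hypotheses can be relaxed. We know of no later existence theorem for this model.

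Congestion games have a potential and hence a pNE \cite{ros,ms}. Games with several kinds of players may have no potential, as in the platooning game of \cite{fj}. Harks and Klimm \cite{hk} characterized the sets of continuous cost functions that guarantee a pNE in weighted congestion games. For two players, the functions must be monotone and affine transforms of each other. Gairing and Klimm \cite{gk} treated player-specific costs. We borrow the form of the question from these works.

For equal gain ratios we use a two-player weighted potential, of the kind that Anshelevich et al.\ \cite{ansh} used for weighted cost sharing. Reachability of an equilibrium in the absence of an FIP is the idea behind weak acyclicity \cite{young}; see also \cite{mil}. Copying another player's trip is used as a proof device in \cite{is}.

\subsection{Our contributions and paper structure}

We first show that H1--H5 do not imply the existence of a pNE (Theorem \ref{thm:false}). Our main result, Theorem \ref{thm:main}, removes H5, the restriction to one vehicle, and the restriction to linear path allocation. It keeps the common action set and the seating assumptions. It requires instead that trips can be spliced, that no trip makes two stays at depots, and that the gain ratios differ by at most one. None of these three conditions can be dropped, and the last is exact (Theorem \ref{thm:sharp}). The main tool is a potential in which the weight of an edge depends on the rest of the route.

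Theorem \ref{thm:graph} allows repeated depot visits in an arbitrary road graph, when there is one depot, all origin--destination paths are allowed, waiting is free, and costs are proportional. Theorem \ref{thm:conv} proves convergence in the setting of Theorem \ref{thm:main} when the ratios are equal and the allocation is linear.

Two limits should be noted. Our convergence is weaker than an FIP, which can fail in this class. Also, the splicing condition excludes tours that must visit given nodes in any order, such as those in \cite[Sections 4.1--4.3]{is}.

Section \ref{sec:model} sets up the model, Section \ref{sec:result} proves the results, and Section \ref{sec:ex} contains the counterexamples.

\section{The Models}\label{sec:model}

\subsection{Ride sharing games}

We use the model of \cite{is}.
\begin{itemize}
\item There are $N\ge2$ players and $M$ vehicles with $w$ seats each. They move on a directed graph with loops, one edge per period, at times $1,\dots,T$. A strategy, or \emph{trip}, is a path with $T-1$ edges, in which nodes may repeat.
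\item The initial locations of the vehicles are \emph{depots}. A vehicle is parked until a player reaches it. From a node occupied by players, each vehicle leaves along an edge used by one of them. Any rule for choosing these edges is a \emph{path allocation}.
\item Edge $e$ has a cost function $c_e\ge0$ of the number of riders. We always assume $N\le w$ and first-fit seating. Then $c_e(0)\ge c_e(1)\ge\dots\ge c_e(N)$. Each of the $n$ players on $e$ in a period pays $c_e(n)$ if $e$ is \emph{allocated}, that is, carries a vehicle. Otherwise each \emph{walks} and pays $c_e(0)$. The cost of a trip is the sum over its edges.
\end{itemize}

The \emph{linear} path allocation is the largest remainder method. Suppose that a node holds $m$ vehicles and $n$ players, of whom $n_e$ take edge $e$. The \emph{quota} of $e$ is $q_e=mn_e/n$. The vehicles go to the $m$ largest of the numbers $q_e-j$, $j=0,1,\dots$, with ties broken by a fixed order of the edges.

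\subsection{Equilibrium and the earlier condition}

A \emph{pNE} is a profile in which no player can lower his cost by changing his trip. An FIP in the sense of \cite{is} requires that updating by turns always ends in a pNE. Theorem 3 of \cite{is} asserts an FIP under the following hypotheses.
\begin{itemize}
\item[H1:] The players have the same action set $\mathcal A_0$.
\item[H2:] $M=1$.
\item[H3:] $N\le w$.
\item[H4:] Seating is first-fit and the path allocation is linear.
\item[H5:] There is a set of disjoint paths, each necessary and sufficient.
\end{itemize}
The last two terms refer to comparisons made for every player and all trips of the others. A path $r$ is \emph{necessary} if, when it is allocated, a trip containing $r$ costs no more than a trip omitting it. It is \emph{sufficient} if a trip whose ridden part is exactly $r$ costs no more than a trip whose ridden part is not $r$.

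\section{Result}\label{sec:result}

We begin by showing that the earlier condition has to be changed.

\begin{theorem}\label{thm:false}
Some game satisfies H1--H5, with a nonempty set of paths in H5, and has no pNE.
\end{theorem}
\begin{proof}
See Section \ref{sec:exfalse}.
\end{proof}

\begin{definition}[Gain ratio]
The gain ratio of a nonconstant cost function $c$ is
\[
\rho(c)=\frac{c(0)-c(1)}{c(1)-c(N)}\in[0,\infty].
\]
\end{definition}

We use three new hypotheses.
\begin{itemize}
\item[H6:] (Splicing) If two trips are at the same node at the same time, then the first up to that time, followed by the rest of the second, is a trip.
\item[H7:] (Single stay) The visits of any trip to depots, if there are any, form one uninterrupted stay at one depot.
\item[H8:] $\rho(c_e)\le\rho(c_{e'})+1$ whenever $c_e$ and $c_{e'}$ are nonconstant.
\end{itemize}
H6 says that $\mathcal A_0$ consists of all paths through a time-expanded network. H7 holds, for example, if depots can be visited at only one time of day. Proportional costs $c_e=d_ef$, such as the costs $d/(s+1)$ of \cite{is}, have equal ratios. H8 also admits functions of unrelated shapes, for instance all those with $c_e(0)-c_e(1)\le c_e(1)-c_e(N)$.

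Assume H1, H3 and H6 from now on. Nodes and edges will be those of the time-expanded network. We append to all trips a common last node $\omega$, reached at zero cost. For a path $X$, write $X[u,v]$ for its part from $u$ to $v$, $X[\cdot,v]$ for its part up to $v$, and $X[v]$ for its part from $v$ on. For a set $Y$ of edges put $c^n(Y)=\sum_{e\in Y}c_e(n)$.

\begin{definition}[Late node]
A \emph{depot trip} is a trip $X$ that visits a depot, and $X^*$ is its part from the first such visit on. For a depot-free trip, $X^*$ is the single node $\omega$. A node is \emph{late} if it lies on $X^*$ for some trip $X$.
\end{definition}

By H6, successors of late nodes are late, so vehicles travel only through late nodes.

\begin{lemma}\label{lem:late}
Under H7, a path that starts at a late node contains no depot node after it first changes location. The late nodes of a depot trip $X$ are exactly those of $X^*$.
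\end{lemma}
\begin{proof}
A path violating the first statement could be spliced into a trip with two stays. The second statement follows from the first.
\end{proof}

Our equilibrium has one \emph{leader} on a trip $P$ and $N-1$ \emph{followers} on a trip $Q$. For any two trips define
\begin{align*}
D(P,Q)&=c^0(P\setminus P^*)+c^1(P^*\setminus Q)+c^N(P^*\cap Q),\\
F(P,Q)&=c^0(Q\setminus P^*)+c^N(Q\cap P^*).
\end{align*}
These are the costs of the leader and of a follower when exactly $P^*$ is allocated.

The \emph{solo cost} along a trip $X$ charges $c_e(0)$ before $X^*$ and $c_e(1)$ on $X^*$. For a late node $v$, let $A(v)$ be the least solo cost of $X[\cdot,v]$ over trips with $v\in X^*$. Let $B(v)$ be the least value of $c^0(X[\cdot,v])$ over all trips through $v$. Every path $Y$ from $v$ to $v'$ satisfies
\begin{equation}\label{eq:tri}
A(v')\le A(v)+c^1(Y),\qquad B(v')\le B(v)+c^0(Y).
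\end{equation}

Suppose that H8 holds with finite ratios. Put $\theta=1/(1+\min_e\rho(c_e))$, or $\theta=1$ if all costs are constant. Then on every edge
\begin{equation}\label{eq:chain}
(1+\theta)c^N\le c^1+\theta c^N\le c^N+\theta c^0\le(1+\theta)c^1 .
\end{equation}
For a nonconstant $c_e$, the last two inequalities say that $1/\theta-1\le\rho(c_e)\le1/\theta$.

\begin{definition}[Ending and firm node]
An \emph{ending} is a path $R$ from a late node $x$ to $\omega$. A node $v$ of $R$ is \emph{firm} in $R$ if $A(v)+c^N(R[v,v'])\le A(v')$ for all later nodes $v'$ of $R$. An edge $e$ of $R$ has weight $c_e(1)+\theta c_e(N)$ if it leaves a firm node, and weight $c_e(N)+\theta c_e(0)$ otherwise. With $W(R)$ the total weight, put
\[
\Phi(R)=A(x)+\theta B(x)+W(R).
\]
\end{definition}

A node is firm when a driver who can join the others there does not prefer to join them later. This depends only on the part of $R$ from that node on.

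Choose $R$ minimizing $\Phi$, with its first node $x$ as early as possible. Let $P$ and $Q$ be trips that attain $A(x)$ and $B(x)$, respectively, and then follow $R$. Take $Q=P$ if $P$ also attains $B(x)$. Put $D_0=A(x)+c^N(R)$ and $F_0=B(x)+c^N(R)$.

\begin{lemma}\label{lem:min}
Under H1, H3, H6 and H8 with finite ratios, the following hold.
\begin{itemize}
\item[(a)] The node $x$ is firm in $R$.
\item[(b)] $B(v)+c^N(P[v])\ge F_0$ for all $v\in P^*$, strictly if $v$ precedes $x$.
\item[(c)] Either $P=Q$ and $P^*=R$, or else $A(x)>B(x)$, $P$ is a depot trip, and $Q[\cdot,x]$ is depot-free and meets $P^*$ only at $x$. In both cases $D(P,Q)=D_0$ and $F(P,Q)=F_0$.
\item[(d)] $D(Z,Q)\ge D_0$ for every trip $Z$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first firm node $v$ is the first minimizer of $A(v)+c^N(R[v])$ on $R$. If $v\ne x$, then $A(v)<A(x)+c^N(R[x,v])$, and the edges of $R[x,v]$ have weight $c^N+\theta c^0$. With \eqref{eq:tri} for $B$, this gives $\Phi(R[v])<\Phi(R)$, a contradiction.

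(b) For $v$ on $R$, minimality and \eqref{eq:chain} give
\[
A(v)+\theta B(v)\ge A(x)+c^1(R[x,v])+\theta\bigl(B(x)+c^N(R[x,v])\bigr),
\]
and \eqref{eq:tri} for $A$ gives the claim. Now let $v$ precede $x$. Since $P[\cdot,x]$ is optimal, $A$ increases by $c_e(1)\ge c_e(N)$ along each edge of $P[v,x]$. By (a), all nodes of $P[v,x]$ are therefore firm in $P[v]$. Thus
\[
\Phi(P[v])=A(x)+\theta\bigl(B(v)+c^N(P[v,x])\bigr)+W(R).
\]
This exceeds $\Phi(R)$ strictly, by the choice of $x$.

(c) Suppose that $A(x)\le B(x)$. The first node $v$ of $P^*$ satisfies $B(v)+c^N(P[v,x])\le A(x)\le B(x)$, so $v=x$ by (b). Then $c^0(P[\cdot,x])=A(x)\le B(x)$, and so $Q=P$.

Suppose that $A(x)>B(x)$. Then $x\notin Q^*$, so $x\ne\omega$, $P$ is a depot trip, and $Q[\cdot,x]$ is depot-free. If $Q$ met $P^*$ at a node $v$ before $x$, optimality of the two prefixes would give
\[
B(x)=B(v)+c^0(Q[v,x])\ge B(v)+c^1(Q[v,x])\ge B(v)+c^1(P[v,x]),
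\]
contrary to (b).

(d) We first show that $R$ has no shortcut: every path $Y$ between nodes $u,u'$ of $R$ has $c^1(Y)\ge c^N(R[u,u'])$. Suppose not, and let $R'$ be $R$ with $Y$ in place of $R[u,u']$. Let $v$ be a firm node of $R$ before $u$. Its firmness inequalities persist at the retained nodes. For $z$ on $Y$,
\[
A(z)\ge A(u')-c^1(Y[z,u'])\ge A(v)+c^N(R[v,u'])-c^1(Y[z,u'])\ge A(v)+c^N(R'[v,z]).
\]
So $v$ is firm in $R'$, and no retained edge gains weight. By \eqref{eq:chain},
\[
\Phi(R')-\Phi(R)\le(1+\theta)\bigl(c^1(Y)-c^N(R[u,u'])\bigr)<0,
\]
a contradiction.

Now let $Z$ minimize $D(Z,Q)$, and suppose that $D(Z,Q)<D_0$. Let $y$ and $z$ be the first nodes of $Z^*$ on $Q$ and on $R$, respectively. As $R$ has no shortcut, we may assume that $Z[z]=R[z]$. If $y=z$, then $D(Z,Q)\ge A(y)+c^N(R[y])\ge D_0$ by (a). So $y$ precedes $x$.

Divide the edges of $Z[y,z]$ into the set $I\subseteq Q[y,x]$ of those on $Q$ and the set $Y$ of the others. From $D(Z,Q)<D_0$ we get
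\[
A(y)+c^N(I)+c^1(Y)<A(x)+c^N(R[x,z]).
\]
Comparing $Z$ with $Z[\cdot,y]Q[y]$ gives $c^1(Y)\le c^N(Q[y,z]\setminus I)$. Since $B(x)=B(y)+c^0(Q[y,x])$, it follows that
\[
B(y)+c^0(I)+c^1(Y)\le B(x)+c^N(R[x,z]).
\]
Add $\theta$ times the second display to the first. By \eqref{eq:chain}, the weights in $Z[y]$ are at most $c^N+\theta c^0$ on $I$ and at most $(1+\theta)c^1$ on $Y$, while the weights on $R[x,z]$ are at least $(1+\theta)c^N$. Hence $\Phi(Z[y])<\Phi(R)$, a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
A ride sharing game with first-fit seating, any number of vehicles and any path allocation has a pNE if
\begin{itemize}
\item[H1:] the players have the same action set,
\item[H3:] $N\le w$,
\item[H6:] the action set is closed under splicing,
\item[H7:] no trip makes two stays at depots, and
\item[H8:] $\rho(c_e)\le\rho(c_{e'})+1$ for all nonconstant $c_e,c_{e'}$.
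\end{itemize}
\end{theorem}
\begin{proof}
If one ratio is infinite, all are. In that case replace each $c_e(1)$ by $\varepsilon c_e(0)+(1-\varepsilon)c_e(N)$, which makes the ratios equal and finite. There are finitely many profiles, so existence of a pNE passes to the limit $\varepsilon\to0$. We may therefore use Lemma \ref{lem:min}.

Put one player on $P$ and the rest on $Q$. If $P\ne Q$, then $x$ is late and is not a depot node, so $Q$ is depot-free by Lemma \ref{lem:late}. By (c), players never separate on $P^*$. Hence exactly $P^*$ is allocated, whatever the path allocation, and the costs are $D_0$ and $F_0$.

Suppose that $P\ne Q$ and the leader moves to $Z$. Nobody else collects a vehicle, so he can ride only on $Z^*$. He pays at least $D(Z,Q)\ge D_0$. If $P=Q$, every player can be regarded as a follower.

Consider a follower, and put $k_e=c_e(1+n_e)$, where $n_e$ counts the other players on $e$. Let $\ell_e=c_e(N)$ on $Q$ and $\ell_e=c_e(1)$ elsewhere. Then $k_e\le\ell_e$ on $P$, and $k_e\ge\ell_e$ outside $P\setminus Q$. So, for every trip $Z$ such that all edges of $Z^*\cap(P\setminus Q)$ lie on $P^*$, (d) gives
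\begin{equation}\label{eq:exch}
\begin{split}
c^0(Z\setminus Z^*)+k(Z^*)&=D(Z,Q)+(k-\ell)(Z^*)\\
&\ge D(P,Q)+(k-\ell)(P^*)=c^0(P\setminus P^*)+k(P^*).
\end{split}
\end{equation}
The right side is at least $F_0$, by (b) at the first node of $P^*$.

Let the follower move to $Z$, and let $u$ be the first node of $Z$ that is on $P^*$ or is a depot node. He walks to $u$, so he pays at least $c^0(Z[\cdot,u])+k(Z[u])$.

If $u\in P^*$, apply \eqref{eq:exch} to $P[\cdot,u]Z[u]$. This gives $k(Z[u])\ge k(P[u])\ge c^N(P[u])$, and he pays at least $F_0$ by (b).

If $u\notin P^*$, then $Z^*=Z[u]$. Either $P=Q$ or $P$ is a depot trip, so Lemma \ref{lem:late} allows us to apply \eqref{eq:exch} to $Z$ itself. Again he pays at least $F_0$.
\end{proof}

If the ratios are equal and finite, the two possible weights of an edge coincide. The equilibrium is then found by shortest path computations, with a number of arithmetic operations linear in the size of the time-expanded network.

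For proportional costs and one depot, free waiting can take the place of H7.

\begin{theorem}\label{thm:graph}
Let the road graph be arbitrary, and let each player choose among all paths with $T-1$ edges from a common origin to a common destination. Suppose that $N\le w$, seating is first-fit, all vehicles start at one depot, and $c_e=d_ef$ with $d_e=0$ on loops. Then a pNE exists for every $M$ and every path allocation.
\end{theorem}
\begin{proof}
By a limit argument we may take $f$ positive and strictly decreasing. Lemma \ref{lem:min} applies, with $c^1=\theta c^0+(1-\theta)c^N$. The proof of Theorem \ref{thm:main} used H7 twice.

First, we need $R$ to be depot-free when $A(x)>B(x)$. Suppose that $v$ is a depot node of $R$. Waiting at the depot shows that $A(v)\le A(x)$. Firmness of $x$ then gives $A(v)=A(x)$ and $c^N(R[x,v])=0$, so $c^0(R[x,v])=0$. Thus $A(x)=A(v)\le B(v)\le B(x)$, a contradiction.

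Second, we must treat a follower who moves to $Z$ with $u\notin P^*$. Let $\gamma$ be his new cost. Let $y$ be the first node of $Z^*$ on $P$ or $Q$, and let $X\in\{P,Q\}$ contain it. Let $S$ be an ending from $y$ with least $\sum d_e$. Then $\gamma\ge A(y)+c^N(S)$, and
\[
\Phi(R)\le\Phi(S)=A(y)+c^N(S)+\theta\bigl(B(y)+c^0(S)\bigr)\le\gamma+\theta c^0(X).
\]
The two expressions for the edge weight give
\[
\Phi(R)=D_0+\theta c^0(Q)=(1-\theta)D(P,P)+\theta F_0+\theta c^0(P).
\]
By (b), $D_0\ge D(P,P)\ge F_0$. So $\Phi(R)\ge F_0+\theta c^0(X)$ for either $X$, and $\gamma\ge F_0$.
\end{proof}

We turn to convergence. Through Theorem \ref{thm:conv}, assume H1, H3, H4, H6, H7 and equal gain ratios.

\begin{definition}[Admissible update]
Number the edges of the time-expanded network in any way. The \emph{index} of a trip is the sum of $2^j$ over the numbers $j$ of its edges. An update is \emph{admissible} if it lowers the mover's cost, or keeps his cost and lowers his index.
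\end{definition}

Add $\varepsilon2^j$ to the cost function of edge $j$. For small $\varepsilon>0$, no player is ever indifferent, the ratios are unchanged, and the strictly improving updates are exactly the admissible ones. If the ratios are infinite, a much smaller change of $c_e(1)$, as in Theorem \ref{thm:main}, makes them equal and finite and alters no preference. So we may assume that there is no indifference and that $c^1=\theta c^0+(1-\theta)c^N$ with $\theta>0$. All updates below are strictly improving. Put
\begin{equation}\label{eq:psi}
\Psi(P,Q)=D(P,Q)+\theta c^0(Q)=c^0(P\setminus P^*)+c^1(P^*)+\theta F(P,Q).
\end{equation}
Thus $\Psi$ follows $D$ when $P$ changes and follows $F$ when $Q$ changes.

\begin{definition}[Convoy]
A pair of trips $(P,Q)$ is a \emph{convoy} if $P=Q$, or if $P$ is a depot trip, $Q$ is depot-free, and they coincide from their \emph{junction} on. The junction is the first node of $P^*$ on $Q$. A profile is \emph{near} $(P,Q)$ if one player, the leader, uses $P$ and $N-2$ others, the \emph{block}, use $Q$. The remaining player, the \emph{scout}, may use any trip.
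\end{definition}

Suppose that each of some players uses one of two alternatives $X,Y$, which are trips or parts of trips. Call the alternatives \emph{monotone} if a switch changes the mover's cost only on that part, and the cost of each alternative is nonincreasing in the number of these players on it.

\begin{lemma}\label{lem:merge}
Let $X,Y$ be monotone, with $X$ in use. If a user of $X$ gains by switching, updates can bring all these players to $Y$. Otherwise updates can bring them all to $X$.
\end{lemma}
\begin{proof}
Let $g,h$ be the costs of $X,Y$ as functions of their numbers of users, which are now $k,l$. If $h(l+1)<g(k)$, then $h(l+j+1)<g(k-j)$ for $0\le j<k$. Otherwise $g(k)<h(l+1)$, and $g(k+j+1)<h(l-j)$ for $0\le j<l$.
\end{proof}

Players \emph{split} at a node if they leave it by different edges. In a two-way split, an edge gets a vehicle if its quota exceeds $1/2$, and gets none if its quota is below $1/2$. So an allocated edge stays allocated when its quota strictly increases. We call this the \emph{quota rule}.

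\begin{lemma}\label{lem:mono}
The following alternatives are monotone.
\begin{itemize}
\item[(a)] For all $N$ players: two depot trips, two depot-free trips, or two paths with the same ends whose first node holds a vehicle.
\item[(b)] The continuations along the two edges that rank highest, by number of users and then by the tie order, at a late node $v$ where players split. Here we assume that nobody splits at a late node at any later time.
\end{itemize}
\end{lemma}
\begin{proof}
(a) While both alternatives are used, the same vehicles are collected at the same nodes. All vehicles collected so far are present at each common node. By the quota rule, an alternative that gains a player loses no allocated edge. When everybody uses one alternative, it is allocated from its depot, or from its first node, on. By Lemma \ref{lem:late} no more of it could have been allocated. For depot-free trips nothing is allocated.

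(b) By Lemma \ref{lem:late}, switches do not affect the collection of vehicles. After the time of $v$, each vehicle has only one used edge to follow. If $v$ holds no vehicle, the routes of the vehicles are unaffected.

Otherwise, consider any division of the players between the two edges, and one switch from $e$ to $e'$. If $e'$ is allocated afterwards, so is its whole continuation. Suppose that it is not. Then it was not allocated before. One of $e,e'$ has at least its original quota and so outranks every third edge; hence $e$ is allocated afterwards. None of the numbers selected after the switch has increased, so a third edge that was allocated is still allocated. Thus no allocated edge is lost. In all cases the loads on the continuation of $e'$ do not fall.
\end{proof}

\begin{lemma}\label{lem:gather}
From every profile, updates lead to a profile near a convoy.
\end{lemma}
\begin{proof}
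Remove all splits at late nodes, latest first, by Lemmas \ref{lem:merge} and \ref{lem:mono}(b). No new edge comes into use here or in the rest of this proof, so no split reappears.

Call a trip in use \emph{active} if it is a depot trip and no trip in use has left its depot before it arrives. An active trip $X$ is allocated on all of $X^*$, and the active trips alone determine the routes of the vehicles. Hence two active trips are monotone, and so are two inactive trips. Merge such pairs while any remain. If one trip is left, we are done.

Otherwise an active $P$ and an inactive $Q$ are left. If $Q$ is a depot trip, merge them by Lemma \ref{lem:mono}(a). If not, fix one user of $P$. The two trips are monotone for the other players, and merging gives the convoy $(P,P)$ or $(P,Q)$.
\end{proof}

\begin{lemma}\label{lem:lone}
Suppose that $N-1$ players use $Q$, and the last uses his best response $Z$ at cost $\gamma$. If $Q$ is depot-free or $Z$ is a depot trip, updates lead to a profile near a convoy with $\Psi\le\gamma+\theta c^0(Q)$.
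\end{lemma}
\begin{proof}
The last player can ride only on $Z^*$, so $\gamma\ge D(Z,Q)$. If only $Z$ is a depot trip, let $y$ be the first node of $Z^*$ on $Q$, and put $Q'=Q[\cdot,y]Z[y]$. Otherwise put $Q'=Z$. Then $(Z,Q')$ is a convoy, and all users of $Q$ can move to $Q'$ by Lemmas \ref{lem:merge} and \ref{lem:mono}(a). If $Q'\ne Q$, the last of them pays at most $F(Z,Q)$ before his move and $F(Z,Q')$ after it. So $\Psi(Z,Q')\le\Psi(Z,Q)\le\gamma+\theta c^0(Q)$.
\end{proof}

A follower may be able to take a vehicle on a route that the leader could not take alone. The next lemma handles this by letting the leader join him.

\begin{lemma}\label{lem:descent}
From a profile near a convoy $(P,Q)$, updates lead to a pNE or to a profile near a convoy with smaller $\Psi$.
\end{lemma}
\begin{proof}
Move the scout to his best response $Z$, and let $x$ be the junction.

\emph{Case 1: $Z=Q$.} No user of $Q$ can improve. If the leader can, then $Q$ is depot-free and his best response costs less than $D(P,Q)$. Move him there and apply Lemma \ref{lem:lone}.

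\emph{Case 2: $P=Q\ne Z$, and $Q$ is depot-free or $Z$ is a depot trip.} The scout pays less than $D(P,Q)$. Apply Lemma \ref{lem:lone}.

In the remaining cases $Z\ne Q$, $P$ is a depot trip, and at least one of $Q,Z$ is depot-free. A \emph{departure} is a node of $P^*$ that holds a vehicle and at which the scout and the leader split. Let $u$ be the last departure. If there is none, let $u$ stand for a moment before time 1, so that $P[u]=P$ and $Z[u]=Z$. Let $z$ be the first node after $u$ that lies on $P^*$ and $Z$ and holds a vehicle; $\omega$ is such a node. As there is no later departure, $Z[z]=P[z]$, and this path is allocated.

\emph{Case 3: there is no departure, and $Z$ is depot-free or $Z=P$.} Then $(P,Z)$ is a convoy. However the $N-1$ non-leaders divide between $Q$ and $Z$, exactly $P^*$ is allocated. By Lemma \ref{lem:merge} the block can move to $Z$. The scout paid at least $F(P,Z)$ and less than $F(P,Q)$, so $\Psi$ falls.

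\emph{Case 4: Case 3 fails, $z$ precedes $x$, the scout reaches $z$ on foot, and $Z$ meets $Q$ at a late node strictly between $u$ and $z$.} Let $v$ be the last such node. It is not on $P$, and no depot node follows it. The leader brings the vehicle to $z$. If $Z$ met $P$ strictly between $v$ and $z$, the last such meeting would therefore hold a vehicle, contrary to the choice of $z$. So the scout walks alone from $v$ to $z$, and $Q'=Q[\cdot,v]Z[v]$ forms a convoy with $P$.

For the non-leaders, $Z[v]$ and $Q[v]$ are monotone, by the quota rule at $v$. So the block can move to $Q'$. The scout preferred $Z[v]$ to $Q[v]$, which gives
\[
c^0(Z[v,z])+c^N(P[z])<c^0(Q[v,x])+c^N(P[x]).
\]
This says that $F(P,Q')<F(P,Q)$, so $\Psi$ falls.

\emph{Case 5: all other situations.} Here $Z[u]\ne P[u]$. If there is no departure, then $Z$ is a depot trip and $Q$ is depot-free. We let the leader switch from $P[u]$ to $Z[u]$, and call him and the scout the \emph{pair}.

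We claim that no edge of $Z[u]$ ceases to be allocated. The pair has a vehicle from $u$, or from the depot of $Z$ if there is no departure, until it meets the block. It also has one whenever it travels with the block after that. This proves the claim for $N=2$. For $N\ge3$, consider a maximal stretch of $Z[u]$ off $Q$ that starts at a late node $v$ of $Q$. Then $v$ precedes $z$.

The switch does not reduce the number $m$ of vehicles at $v$, because all collected vehicles are now there. Indeed, if $u$ is a departure, all collections are over by then and are unchanged. Otherwise the $m$ vehicles came from the depot of $Z$, all of whose vehicles the pair now collects. If the scout left $v$ with a vehicle, his quota rises from at most $m/(N-1)$ to at least $2m/N$, and he keeps one. If he left on foot, he could have ridden on this stretch only by meeting the leader at $z$ inside it. That is Case 4. The claim follows.

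Let $\gamma$ be the scout's cost on $Z[u]$ before the switch, and let $\gamma'$ be what he would have paid on $P[u]$ instead. Then $\gamma<\gamma'$. From $u$ on, the leader paid at least $\gamma'$, and by the claim he now pays at most $\gamma$. So the switch is an improvement.

Let $y$ be the first late node of $Z[u]$ on $Q$. After $y$, the two trips consist of common edges and of pairs of internally disjoint paths $Y\subseteq Z$, $X\subseteq Q$ with the same ends. Merge each such pair by Lemmas \ref{lem:merge} and \ref{lem:mono}(a). There are two outcomes.
\begin{itemize}
\item[(i)] A user of $Y$ gains by switching, and all move to $X$. Then $c^N(X)$ is at most the scout's original cost on $Y$.
\item[(ii)] He does not gain, and all move to $Y$. Then $c^N(Y)\le c^0(X)$.
\end{itemize}
Let $P'$ be the leader's final trip, and put $Q'=Q[\cdot,y]P'[y]$. The profile is near the convoy $(P',Q')$. By (ii), $F(P',Q')\le F(P',Q)$.

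Let $\Delta$ be the sum of $c_e(1)-c_e(2)$ over the edges of $(P[u]\cap P^*)\setminus Q$. The part of $D(P,Q)$ incurred from $u$ on is $\gamma'+\Delta$. The corresponding part of $D(P',Q)$ is at most $\gamma+\Delta$. To see this, use (i) on the replaced paths. On a retained edge of $Z[u]$, $D$ charges no more than the scout originally paid, except on $P^*\setminus Q$, where the excess is at most $c_e(1)-c_e(2)$. Hence $D(P',Q)<D(P,Q)$, and \eqref{eq:psi} gives
\[
\Psi(P',Q')\le\Psi(P',Q)<\Psi(P,Q).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:conv}
Assume H1, H3, H4, H6, H7, and that all nonconstant cost functions have the same gain ratio. For any number of vehicles and any initial profile, some finite sequence of admissible updates ends in a pNE with no admissible update. If the players take turns, each choosing uniformly among staying put and his admissible updates, play stops at a pNE with probability one.
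\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:gather}, and then Lemma \ref{lem:descent} repeatedly. There are finitely many convoys, so we reach a pNE of the perturbed game. It has no admissible update, and so it is a pNE of the original game. The random process, observed after each round, is a finite Markov chain in which such an absorbing state is reachable from every state.
\end{proof}

We do not know whether Theorem \ref{thm:conv} holds with H8 in place of equal ratios. In the following respects the results cannot be improved.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(a)] Fix $N\ge2$. Let $\mathcal C$ be a set of nonincreasing cost functions that contains every nonnegative function $dc+h$ with $c\in\mathcal C$, $d\ge0$, $h\in\mathbb R$. All $N$-player games with costs in $\mathcal C$ that satisfy H1, H3, H4, H6 and H7 have a pNE if and only if $\rho(f)\le\rho(g)+1$ for all nonconstant $f,g\in\mathcal C$.
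\item[(b)] Theorem \ref{thm:main} fails if either H6 or H7 is omitted.
\item[(c)] Under the hypotheses of Theorem \ref{thm:conv}, strictly improving best responses made by turns can cycle.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem \ref{thm:main} and Section \ref{sec:exratio}. Parts (b) and (c) follow from Sections \ref{sec:exstay} and \ref{sec:exsplice}.
\end{proof}

\section{Examples}\label{sec:ex}

All examples satisfy H1, H3 and H4. Players start at node 1 and vehicles at node 2. Trips are written as sequences of places, and edges with no stated cost are free.

\subsection{A case of H1--H5 without a pNE}\label{sec:exfalse}

Let $N=2$ and $M=1$, with trips
\begin{align*}
P_0&=(1,2,2,2,2,6,7,1),& Q_1&=(1,1,1,4,5,5,7,1),\\
P_1&=(1,2,3,4,5,6,7,1),& Q_2&=(1,1,3,4,4,4,7,1).
\end{align*}
Edges $(1,2)$, $(2,6)$, $(1,4)$ have constant costs $10$, $1$, $1$. The values $(c(0),c(1),c(2))$ are $(4,0,0)$ on $(3,4)$, $(2,2,0)$ on $(4,5)$, and $(20,0,0)$ on $(7,1)$. Ties in the allocation favor the edges of $P_1$. The row player's costs are
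\[
\begin{array}{c|cccc}
 &P_0&P_1&Q_1&Q_2\\\hline
P_0&11&11&11&11\\
P_1&12&10&10&12\\
Q_1&3&1&23&23\\
Q_2&4&0&24&24
\end{array}
\]
The unique best responses form the cycle $P_0\to Q_1\to P_1\to Q_2\to P_0$, so there is no pNE.

Let $r$ be the last edge $(7,1)$. Every trip contains it, so it is necessary. A player rides exactly $r$ only when he plays $Q_1$ or $Q_2$ against $P_0$, and both are then cheaper than the other two trips. So $r$ is sufficient, and H5 holds. It also holds if the ridden part is read as the maximal unbroken ride containing $r$, since the same comparison works against $P_1$.

\subsection{A case of gain ratios more than one apart}\label{sec:exratio}

Let $N\ge2$ and $\rho(f)>\rho(g)+1$. After affine rescaling, we may assume that
\[
f(N)=g(N)=0,\qquad f(1)<g(1)=1,\qquad f(0)-f(1)>g(0).
\]
Choose $\eta$ and $\varepsilon>0$ with $f(1)<\eta<1$ and $\varepsilon+g(0)+\eta<f(0)$. Put $K=f(0)+1$ and $M=N$. The trips
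\begin{align*}
P_0&=(1,2,2,2,2,6,1),&Q_1&=(1,1,3,4,4,6,1),\\
P_1&=(1,2,3,4,5,6,1),&Q_2&=(1,1,1,1,5,6,1),\\
P_2&=(1,2,3,4,4,6,1),&Q_3&=(1,1,3,4,5,6,1)
\end{align*}
satisfy H6 and H7. The costs are $g$ on $(3,4)$, $f$ on $(5,6)$, $(K+2)g$ on $(6,1)$, $K$ on $(1,2)$, $\varepsilon$ on $(1,3)$, and $\eta$ on $(2,6)$ and $(4,6)$.

Suppose that there is a pNE. If nobody visits the depot, everyone pays at least $K+2$, whereas $P_0$ costs $K+\eta$. If two players visit it, one of them gains by moving to $Q_2$, which costs at most $f(0)<K$. So there is exactly one driver. If he passes node 4, he brings $N$ vehicles, and every edge used out of that node is allocated.
\begin{itemize}
\item If he uses $P_2$, he gains by moving to $P_1$, since $f(1)<\eta$.
\item If he uses $P_0$, all others use $Q_1$, since $\varepsilon+g(0)+\eta<f(0)$. Then $P_1$ costs him $K+f(1)<K+\eta$.
\item If he uses $P_1$, all others use $Q_2$. It beats $Q_1$ because $f(1)<\eta$, and it beats $Q_3$ because $\varepsilon>0$. Then he pays $K+1$, whereas $P_0$ costs $K+\eta$.
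\end{itemize}
Each case is a contradiction.

\subsection{A case of two stays at a depot}\label{sec:exstay}

Let $N=2$ and $M=1$, with trips $X=(1,2,3,2,4,1)$, $Y=(1,1,3,2,4,1)$ and $Z=(1,1,1,1,4,1)$. Riding is free. Walking costs 3 on $(1,2)$ and $(3,2)$, 1 on $(1,3)$, and 2 on $(1,4)$ and $(4,1)$. Thus H6 and H8 hold.

The costs of $(X,Y,Z)$ are $(3,1,2)$ against $X$, $(3,4,2)$ against $Y$, and $(3,4,4)$ against $Z$. The unique best responses form the cycle $X\to Y\to Z\to X$, so there is no pNE.

\subsection{Cases with and without splicing}\label{sec:exsplice}

Let $N=2$ and $M=1$, with trips $P_i=(1,2,i,5,1)$ and $Q_i=(1,1,i,6,1)$ for $i\in\{3,4\}$. Riding is free. Walking costs 1 on $(1,2)$ and 2 on each edge from $\{3,4\}$ to $\{5,6\}$. Ties at nodes 3 and 4 send the vehicle to node 6. Thus H7 and H8 hold, with equal ratios. The unique best response to $P_i$ is $Q_i$, at cost 0. The unique best response to $Q_i$ is $P_{7-i}$, at cost 1. So there is no pNE.

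Now add the four trips obtained by splicing. Theorem \ref{thm:conv} applies. The responses above are still best responses, because every trip costs at least 1 against $Q_i$. Hence
\[
(P_3,Q_4)\to(P_3,Q_3)\to(P_4,Q_3)\to(P_4,Q_4)\to(P_3,Q_4)
\]
is a cycle of strictly improving best responses made by turns, and the game has no FIP.

\end{document}
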